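# A short fixed point proof of Sussmann's non-smooth maximum principle with state constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a self-contained proof of the maximum principle stated by H. J. Sussmann in 2005 for fixed-time problems with state constraints. The vector fields are integrably bounded and integrally continuous, and may be discontinuous in the state. The data are differentiated only along the reference trajectory, by means of variational generators and generalized differential quotients. We obtain the full conclusion, including the Hamiltonian inequality at those points of approximate continuity where the adjoint covector jumps. The proof uses compactness, finite-dimensional convex separation, and the Kakutani–Fan–Glicksberg theorem. It needs no calculus of generalized differentials, and it makes two of the original hypotheses unnecessary. The hypothesis on the state constraints is read with positive, negative and zero time shifts, and examples show that the theorem requires this reading.**

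## I. INTRODUCTION

In [1, Theorem 5.1], Sussmann stated a Pontryagin Maximum Principle for state-constrained systems whose vector fields may be discontinuous and whose trajectories need not be unique. The proof is left out of [1]. It is discussed in [2], and the underlying theory is developed in [3]. As summarized in [1, Remark 1.1], it has four steps:

1. attach a terminal point map, in general set-valued, to each packet of chattering variations;
2. differentiate this map in the sense of generalized differential quotients (GDQs);
3. apply a set separation theorem of GDQ theory;
4. pass to the limit over all packets.

We know of no other proof under these hypotheses, and it is with this scheme that we compare ours.

The purpose of this note is to eliminate the terminal point map, the two middle steps, and the theory on which they rest. No flow is approximated or differentiated, and no chain rule, open mapping theorem or nonconvex separation theorem is used. In §II we list the classical facts that we need, in §III and §IV we recall the definitions, and in §V we state the theorem. The whole proof is in §VI.

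*Remark 1.1:* The idea is as follows. If there is no multiplier, then one finite packet of variations strictly improves every linearization of the problem. We choose the control, its trajectory, and a linearization that fits this trajectory *simultaneously*, as a fixed point. The result is a feasible pair that costs less than the minimizer.

Several ingredients are borrowed. Chattering variations, and their use at jump times, come from [1], [2]. The compactness argument over finite packets goes back to Dubovitskii and Milyutin (cf. [4]). Absorbing a first-order remainder by a fixed point theorem is classical (cf. Halkin [5]), as is the use of Kakutani-type theorems for differential equations (cf. [6]) and for nonlinear controllability. The passage to the limit through graph approximations is Cellina's [7]. Continuity of the integral of a discontinuous field along arcs of bounded speed appears in Bressan [8]. Our contribution is the arrangement of the argument, in particular the set-valued map of Lemma 6.4. ■

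## II. NOTATION AND BACKGROUND

Throughout, $X$ is a finite-dimensional real linear space with dual $X^\dagger$. Nothing depends on the choice of norm, so we take it Euclidean. Functions may be partially defined. We fix $a<b$ and a continuous curve $\xi_*:[a,b]\to X$, and write $x_b=\xi_*(b)$ and
$$\mathcal T(\delta)=\{(x,t):a\le t\le b,\ |x-\xi_*(t)|\le\delta\}.$$

**Cones.** A *Boltyanskii approximating cone* to $S\subseteq X$ at $x_b$ is a set $AD$, where $D$ is a closed convex cone in a Euclidean space, $A$ is linear, and some continuous map $F$ from a neighborhood of $0$ in $D$ into $S$ satisfies $F(z)=x_b+Az+o(|z|)$. A *limiting* Boltyanskii approximating cone is the closure of the union of an increasing sequence of such cones.

**Additive measures.** We need only nonnegative finitely additive measures $\nu$ made of three parts: a finite nonatomic Borel measure $\nu^c$, summable left atoms $\nu^-(s)\ge0$, and summable right atoms $\nu^+(s)\ge0$, with $\nu^-(a)=\nu^+(b)=0$. The norm $\|\nu\|$ is the total mass. A *measurable pair* $\gamma=(\gamma_-,\gamma_+)$ consists of two bounded Borel functions that agree outside a countable set. The product $\gamma\cdot\nu$ of [1] satisfies
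$$(\gamma\cdot\nu)([t,b])=\int_{[t,b]}\gamma_-\,d\nu^c+\sum_{s>t}\gamma_-(s)\nu^-(s)+\sum_{s\ge t}\gamma_+(s)\nu^+(s).\tag{1}$$

**Fixed points and selections.** The *Kakutani–Fan–Glicksberg theorem* [9] says that a set-valued map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

We also use two forms of the measurable selection theorem [10, Ch. 8]. A measurable map $\Lambda$ with nonempty compact values in a finite-dimensional space has a measurable selection. In the Lebesgue measurable case, let $\Theta(t,L)$ be measurable in $t$ and continuous in $L$. If for a.e. $t$ some $L\in\Lambda(t)$ has $\Theta(t,L)\le0$, then the selection can be chosen to satisfy this inequality a.e.

**Linear equations.** Let $\Lambda(t)\subseteq X^\dagger\times \mathrm{Lin}(X,X)$ be measurable, compact, convex and a.e. nonempty, with both components bounded by an integrable function $\ell(t)$. Its measurable selections $\mathbf L=(L_0,L)$ form a nonempty convex set $\mathcal L$. We give $\mathcal L$ the weak topology of $L^1$, in which it is compact (by the Dunford–Pettis theorem) and metrizable.

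If $\mathbf L_p\to\mathbf L$ in $\mathcal L$ and continuous curves $x_p$ converge uniformly to $x$, then $\int_a^t\mathbf L_px_p\to\int_a^t\mathbf Lx$ for each $t$. By equicontinuity, the convergence is uniform in $t$.

Let $M_L(t,s)$ be the fundamental solution of $\dot y=Ly$. The functions $M_L$ are bounded by $e^{\|\ell\|_1}$ and equicontinuous on $[a,b]^2$. The Arzelà–Ascoli theorem and uniqueness for linear equations then show that $\mathbf L\mapsto M_L$ is continuous for the uniform norm.

## III. GDQs AND VARIATIONAL GENERATORS

We write out the notions of [1, §III] in the cases that occur in the theorem.

*Definition 3.1:* A set-valued map $G$ with target $Y$ is *Cellina continuously approximable* (CCA) if the following holds for every compact subset $Q$ of its source. The graph of $G$ over $Q$ is compact, and there are continuous maps $G_p:Q\to Y$ whose graphs eventually lie in any given neighborhood of that graph. ■

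In particular, every cluster point of a sequence $(x_p,G_p(x_p))$ lies on the graph of $G$.

*Definition 3.2:* A nonempty compact set $\Lambda$ of linear maps is a *GDQ of $h$ at $x_b$* if, for every neighborhood $\Lambda'$ of $\Lambda$, there is a CCA map $G$ from a neighborhood of $x_b$ to $\Lambda'$ such that $h(x)$ is defined and
$$h(x)=h(x_b)+L(x-x_b)\quad\text{whenever }L\in G(x).$$
For a scalar function, replacing "$=$" by "$\le$" defines a *GDQ of its epimap*. ■

Neither $\Lambda$ nor $G(x)$ is assumed convex.

*Definition 3.3:* A map $\Lambda$ with compact values in $X^\dagger\times\mathrm{Lin}(X,X)$ is an *$L^1$ variational generator* for a Lagrangian $F_0$ and a vector field $F$ along $\xi_*$ if there are measurable functions $\kappa^\delta\ge0$, with $\int_a^b\kappa^\delta\to0$ as $\delta\downarrow0$, having the following property. For each small $\delta$, a.e. $t$, and all $|\zeta|\le\delta$, some $(L_0,L)\in\Lambda(t)$ satisfies
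$$\begin{aligned}|F(\xi_*(t)+\zeta,t)-F(\xi_*(t),t)-L\zeta|&\le\delta\kappa^\delta(t),\\ F_0(\xi_*(t)+\zeta,t)-F_0(\xi_*(t),t)-L_0\zeta&\le\delta\kappa^\delta(t).\end{aligned}\tag{2}$$
■

*Definition 3.4:* A map $\Lambda$ with compact values in $X^\dagger$ is a *pointwise robust variational generator* for the constraint $g\le0$ along $\xi_*$ if the following holds. Whenever $t_n\to t$ in $[a,b]$, $0<\delta_n\to0$, $|\zeta_n|\le\delta_n$, and $g(\xi_*(t_n)+\zeta_n,t_n)>0$, the set $\Lambda(t)$ is nonempty and
$$\liminf_{n\to\infty}\ \delta_n^{-1}\max_{\gamma\in\Lambda(t)}\gamma\zeta_n\ge0.\tag{3}$$
■

Definition 3.3 is what [1, Definition 3.2] gives for the map $[F_0,+\infty)\times\{F\}$. Definition 3.4 is what [1, Definition 3.3] gives, along sequences, for the constraint indicator map of $g$. The time shifts $t_n-t$ are discussed in Remark 5.3.

## IV. VECTOR FIELDS WITHOUT CONTINUITY

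**Integral continuity.** An *arc in $\mathcal T(\delta)$* is a continuous curve, defined on a compact interval (possibly a point), whose graph lies in $\mathcal T(\delta)$. Arcs converge if the endpoints of their intervals converge and their extensions by constants converge uniformly.

*Definition 4.1:* A vector field $F$ is *co-IBIC on $\mathcal T(\delta)$ with bound $k$* if $k$ is integrable, $|F(x,t)|\le k(t)$ on $\mathcal T(\delta)$, $F$ is measurable along every arc in $\mathcal T(\delta)$, and $\xi\mapsto\int F(\xi(t),t)\,dt$ is continuous on the set of absolutely continuous arcs in $\mathcal T(\delta)$ with $|\dot\xi|\le k$ a.e. ■

**Approximate continuity.**

*Definition 4.2:* A point $(x_0,\tau)$ is a *point of approximate continuity* (PAC) of $F$ if $F$ is defined on a neighborhood of it and there is a function $\psi(\beta,s)\ge0$, measurable in $s$, such that
$$|F(x,\tau+s)-F(x_0,\tau)|\le\psi(\beta,s)$$
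for $|x-x_0|\le\beta$ and all small $\beta$ and $|s|$, and
$$\frac1\varepsilon\int_{-\varepsilon}^{\varepsilon}\psi(\beta,s)\,ds\to0\quad\text{as }\beta,\varepsilon\downarrow0.$$
■

## V. THE MAXIMUM PRINCIPLE

Let $U$ be a set and $\mathcal U$ a class of $U$-valued controls. The problem is to minimize
$$J(\xi,\eta)=\varphi(\xi(b))+\int_a^bf_0(\xi(t),\eta(t),t)\,dt$$
over all *feasible pairs*. These consist of a control $\eta\in\mathcal U$ with domain $[a,b]$ and an absolutely continuous $\xi:[a,b]\to X$ such that:

- $\xi(a)=x_a$ and $\dot\xi(t)=f(\xi(t),\eta(t),t)$ a.e.;
- $g_i(\xi(t),t)\le0$ for all $t\in[a,b]$ and $i=1,\dots,m$;
- $\xi(b)\in S$ and $h(\xi(b))=0\in\mathbb R^{\tilde m}$;
- $\varphi(\xi(b))$ is defined, and the integrand of $J$ is a.e. defined and measurable, with integrable negative part.

For a control $\eta$, put $f^\eta(x,t)=f(x,\eta(t),t)$, define $f_0^\eta$ likewise, and let $\mathbf f^\eta=(f_0^\eta,f^\eta)$. We identify each $u\in U$ with a constant control on $[a,b]$.

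**The hypotheses.**

- **(A1)** The pair $(\xi_*,\eta_*)$ is feasible, has finite cost, and minimizes $J$.
- **(A2)** Each $\eta\in U\cup\{\eta_*\}$ has a tube $\mathcal T(\delta_\eta)$, $\delta_\eta>0$, on which $f^\eta$ is co-IBIC with some bound $k_\eta$. On this tube $f_0^\eta$ is defined, measurable along arcs, and bounded below by an integrable function of $t$. The $g_i$ are defined on $\mathcal T(\delta_{\eta_*})$.
- **(A3)** $\Lambda^f$ is measurable and integrably bounded, has compact convex values, and is an $L^1$ variational generator for $f_0^{\eta_*}$ and $f^{\eta_*}$ along $\xi_*$.
- **(A4)** Each $\Lambda^{g_i}$ is upper semicontinuous, has compact convex values, and is a pointwise robust variational generator for $g_i\le0$ along $\xi_*$.
- **(A5)** $\Lambda^h$ is a GDQ of $h$ at $x_b$, and $\Lambda^\varphi$ is a GDQ of the epimap of $\varphi$ at $x_b$.
- **(A6)** $C$ is a limiting Boltyanskii approximating cone to $S$ at $x_b$, arising from cones $C_1\subseteq C_2\subseteq\cdots$.
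- **(A7)** For each finite list $u_1,\dots,u_p$ in $U$, repetitions allowed, there is an $\varepsilon>0$ with the following property. If $I_1,\dots,I_p$ are disjoint subintervals of $[a,b]$ of total length at most $\varepsilon$, then the control equal to $u_j$ on $I_j$ and to $\eta_*$ elsewhere belongs to $\mathcal U$.

Let $K_i$ be the compact set of times $t$ for which $(\xi_*(t),t)$ lies in the closure of $\{(x,s)\in X\times[a,b]:g_i(x,s)>0\}$. By (A4), $\Lambda^{g_i}$ has nonempty values on $K_i$. Put $I=\{i:K_i\ne\emptyset\}$ and
$$H_{\pi_0}(x,u,p,t)=p\,f(x,u,t)-\pi_0f_0(x,u,t).$$

***Theorem 5.1:*** *Under (A1)–(A7) there exist*

1. *$\bar\pi\in X^\dagger$, $\pi_0\ge0$, and a row vector $\lambda\in\mathbb R^{\tilde m}$,*
2. *a measurable selection $(L_0,L)$ of $\Lambda^f$, and members $L^h\in\Lambda^h$, $L^\varphi\in\Lambda^\varphi$,*
3. *for each $i\in I$, a nonnegative additive measure $\nu_i$ supported in $K_i$ and a measurable pair $\gamma^i$ of selections of $\Lambda^{g_i}$ on $K_i$,*

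*such that, with $\pi_b=\bar\pi-\lambda L^h-\pi_0L^\varphi$ and with $\pi$ the solution of the adjoint equation*
$$\pi(t)=\pi_b+\int_t^b(\pi L-\pi_0L_0)\,ds-\sum_{i\in I}(\gamma^i\cdot\nu_i)([t,b]),\tag{4}$$
*the following conditions hold.*

*I. Hamiltonian maximization: if $u\in U$ and $(\xi_*(\tau),\tau)$ is a PAC of both $\mathbf f^u$ and $\mathbf f^{\eta_*}$, then*
$$H_{\pi_0}(\xi_*(\tau),\eta_*(\tau),\pi(\tau),\tau)\ge H_{\pi_0}(\xi_*(\tau),u,\pi(\tau),\tau).$$

*II. Transversality: $-\bar\pi z\le0$ for all $z\in C$.*

*III. Nontriviality: $|\bar\pi|+|\lambda|+\pi_0+\sum_{i\in I}\|\nu_i\|>0$.*

*Remark 5.2:* This contains [1, Theorem 5.1]. The hypotheses (H1)–(H8) of [1] give the data and (A1). Hypotheses (H9) and (H10)(i) give (A2), since essential Borel$\times$Lebesgue measurability implies measurability along arcs. Hypotheses (H11)–(H16) give (A3)–(A7). We do not assume the integral lower semicontinuity of $f_0$ in (H9.b), or the openness condition (H10)(ii).

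Here, as in [1], a function must be defined on a full neighborhood of a PAC. Since $\eta_*$ has domain $[a,b]$, the times in condition I satisfy $a<\tau<b$. ■

*Remark 5.3:* In [1, Definition 3.3] the error functions are indexed by $s>0$, while the time shift $s$ is only required to satisfy $t+s\in[a,b]$. We allow all small shifts, because with positive shifts alone the theorem would be false.

To see this, take $[a,b]=[0,1]$, $\dot x=u\in[-1,1]$ with measurable controls, $x_a=0$, $f_0=0$, $\varphi(x)=-x$, $S=C=\mathbb R$, no function $h$, and $g(x,t)=x-(1-t)$. The zero pair is optimal, and $K_1=\{1\}$. Positive shifts would permit $\Lambda^g\equiv\{-1\}$. With $\Lambda^f=\{0\}$ and $\Lambda^\varphi=\{-1\}$, condition II gives $\bar\pi=0$, and (4) gives $\pi(t)=\pi_0+\|\nu_1\|$ for $t<1$. Condition I forces $\pi(t)=0$ on $(0,1)$, contradicting III.

Resetting $g$ to $-1$ at $t=1$ shows in the same way that negative shifts cannot be omitted. Resetting it to $-1$ for all $t<1$ instead shows that the zero shift cannot be omitted. ■

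## VI. PROOF OF THE THEOREM

Let $\mathcal L$ and $\ell$ be associated with $\Lambda^f$ as in §II. Put $\mathcal B=\Lambda^\varphi\times\Lambda^h$, and let $\mathcal B_r$ be its closed $r$-neighborhood for the maximum of the two norms. By (A4), the set
$$\Gamma=\{(i,s,\gamma):i\in I,\ s\in K_i,\ \gamma\in\Lambda^{g_i}(s)\}$$
is compact. A *needle* is a pair $(\tau,u)$ as in condition I. Its *direction* is
$$(v^0,v)=\mathbf f^u(\xi_*(\tau),\tau)-\mathbf f^{\eta_*}(\xi_*(\tau),\tau).$$

**A compact set of multipliers.** A *multiplier* consists of $\mathbf L\in\mathcal L$, $B=(L^\varphi,L^h)\in\mathcal B_1$, $\bar\pi\in X^\dagger$, $\lambda\in\mathbb R^{\tilde m}$, $\pi_0\ge0$, and Borel measures $(\rho_t)_{a\le t\le b}$ on $\Gamma$, such that

- $0\le\rho_t\le\rho_a$ and $\rho_b=0$;
- $\rho_t$ is carried by $\{s\ge t\}$, and $\rho_a-\rho_t$ is carried by $\{s\le t\}$;
- $|\bar\pi|+|\lambda|+\pi_0+\rho_a(\Gamma)=1$.

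Thus $\rho_t$ consists of the mass of $\rho_a$ located after time $t$ and a part of the mass located at $t$. Give each $\rho_t$ the weak\* topology. The three conditions are closed, so the multipliers form a compact space by the Banach–Alaoglu and Tychonoff theorems.

For a multiplier, put $\pi_b=\bar\pi-\lambda L^h-\pi_0L^\varphi$ and
$$\pi(t)=\pi_bM_L(b,t)-\pi_0\int_t^bL_0(s)M_L(s,t)\,ds-\int_\Gamma\gamma M_L(s,t)\,d\rho_t.\tag{5}$$
By §II, $\pi(t)$ is a continuous function of the multiplier for *every* fixed $t$. Hence so are the following functions, which we call *tests*:

- $\pi(\tau)v-\pi_0v^0$, for each needle $(\tau,u)$;
- $-\bar\pi z$, for each $z\in\bigcup_pC_p$;
- $\operatorname{dist}(B,\mathcal B)$.

*Lemma 6.1:* If all tests are nonpositive at some multiplier, then the conclusion of Theorem 5.1 holds.

*Proof.* We only have to convert $(\rho_t)$ into $\gamma^i$ and $\nu_i$. Fix $i\in I$, restrict $\rho_a$ to the part of $\Gamma$ with index $i$, and project $\rho_a$ and $\gamma\rho_a$ to the time axis. The projections are a measure $\mu$ on $K_i$ and a vector measure $\bar\gamma\mu$, with a Borel density $\bar\gamma$.

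For each $\zeta\in X$ we have $\bar\gamma(s)\zeta\le\max_{\gamma\in\Lambda^{g_i}(s)}\gamma\zeta$ for $\mu$-a.e. $s$. Taking $\zeta$ in a countable dense set and using convexity, we get $\bar\gamma(s)\in\Lambda^{g_i}(s)$ for $\mu$-a.e. $s$. After a change on a null set, $\bar\gamma$ is a Borel selection on all of $K_i$.

Let $\nu_i^c$ be the nonatomic part of $\mu$. At an atom $s$ of $\mu$, let $\nu_i^+(s)$ and $\gamma^i_+(s)$ be the mass and barycenter of $\rho_s$ on $\{(i,s)\}\times\Lambda^{g_i}(s)$. Define $\nu_i^-(s)$ and $\gamma_-^i(s)$ in the same way from $\rho_a-\rho_s$. At all other times, and whenever the relevant mass is zero, put $\nu_i^\pm(s)=0$ and $\gamma^i_\pm(s)=\bar\gamma(s)$.

Then $\gamma^i$ is a measurable pair of selections, $\nu_i^-(a)=\nu_i^+(b)=0$, and (1) gives
$$\sum_i(\gamma^i\cdot\nu_i)([t,b])=\int_\Gamma\gamma\,d\rho_t,\qquad\sum_i\|\nu_i\|=\rho_a(\Gamma).$$

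Now insert $M_L(s,t)=\mathrm{Id}+\int_t^sM_L(s,t')L(t')\,dt'$ in (5). For all but countably many $t'>t$, the measure $\rho_{t'}$ is the restriction of $\rho_t$ to $\{s\ge t'\}$. So Fubini's theorem yields (4). The tests give I, II and $B\in\mathcal B$, and the normalization gives III. ■

From now on we suppose that some test is positive at each multiplier, and we contradict (A1). By compactness, the maximum of finitely many tests is everywhere greater than some $r\in(0,1)$. Thus there are needles $(\tau_j,u_j)$, $j=1,\dots,N$, with directions $(v_j^0,v_j)$, and vectors $z_1,\dots,z_q$ in a single cone $C_p$, such that
$$\max\Big(\{\pi(\tau_j)v_j-\pi_0v_j^0\}_{j\le N}\cup\{-\bar\pi z_l\}_{l\le q}\Big)>r\tag{6}$$
at every multiplier with $B\in\mathcal B_r$.

**The linearized problems.** Let $W$ be the simplex of all $w=(c,d)\in\mathbb R_+^N\times\mathbb R_+^q$ whose coordinates have sum at most $1$. Given $\mathbf L\in\mathcal L$ and $B\in\mathcal B_r$, define
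$$y^-(t)=\sum_{\tau_j<t}c_jM_L(t,\tau_j)v_j,\qquad y(t)=y^+(t)=\sum_{\tau_j\le t}c_jM_L(t,\tau_j)v_j,$$
$$Ew=\Big(\sum_ld_lz_l-y(b),\ L^hy(b)\Big),\qquad Pw=L^\varphi y(b)+\int_a^bL_0y+\sum_jc_jv_j^0.$$
For fixed $t$, all these quantities are linear in $w$ and jointly continuous in $(w,\mathbf L,B)$.

*Lemma 6.2:* For all $\mathbf L\in\mathcal L$, $B\in\mathcal B_r$, and $e\in X\times\mathbb R^{\tilde m}$ with $|e|\le r$, some $w\in W$ satisfies
$$Ew=e,\qquad Pw\le-r,\qquad\gamma y^\pm(s)\le-r\ \text{ for all }(i,s,\gamma)\in\Gamma.\tag{7}$$

*Proof.* Suppose not. Since $W$ is compact, (7) is already unsolvable with $\Gamma$ replaced by a finite subset $\Gamma'$. The left-hand sides then map $W$ onto a convex set disjoint from $\{e\}\times(-\infty,-r]^{1+2|\Gamma'|}$.

Separating these two sets gives $\bar\pi$, $\lambda$, a number $\pi_0\ge0$, and measures $\rho^\pm\ge0$ on $\Gamma'$. We normalize them by $|\bar\pi|+|\lambda|+\pi_0+(\rho^-+\rho^+)(\Gamma')=1$. For all $w\in W$,
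$$\begin{aligned}(\bar\pi,\lambda)Ew+\pi_0Pw&+\int\gamma y^-(s)\,d\rho^-+\int\gamma y^+(s)\,d\rho^+\\&\ge(\bar\pi,\lambda)e-r\big(\pi_0+(\rho^-+\rho^+)(\Gamma')\big)\ge-r.\end{aligned}\tag{8}$$

Put $\rho_a=\rho^-+\rho^+$, $\rho_b=0$, and $\rho_t=\rho^-|_{\{s>t\}}+\rho^+|_{\{s\ge t\}}$ for $a<t<b$. This defines a multiplier. By (5), the left side of (8) equals
$$\sum_ld_l\,\bar\pi z_l-\sum_jc_j\big(\pi(\tau_j)v_j-\pi_0v_j^0\big).$$
Evaluating at the vertices of $W$ contradicts (6). ■

**Chattering controls.** For each large integer $n$ we choose a number $\varepsilon=\varepsilon_n\in(0,1/n]$. Dependence on $n$ is usually left out of the notation. For large $n$, the *windows* $[\tau_j,\tau_j+\varepsilon)$ lie in $(a,b)$, and any two are equal or disjoint.

For $(c,d)\in W$, let $\Omega_j(c)$ be the set of times $t$ in the $j$-th window for which the fractional part of $n(t-\tau_j)/\varepsilon$ lies in
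$$[c_1+\dots+c_{j-1},\ c_1+\dots+c_j).$$
Let $\eta_c$ equal $u_j$ on $\Omega_j(c)$ and $\eta_*$ elsewhere. This changes $\eta_*$ on at most $nN$ disjoint intervals, of total length at most $\varepsilon$. By (A7), we can choose $\varepsilon_n$ so small that $\eta_c\in\mathcal U$ for all $c$.

Put
$$\theta_j(t)=\min\{1,\max\{0,(t-\tau_j)/\varepsilon\}\},\qquad V_c(t)=\sum_jc_j\theta_j(t)v_j.$$
Counting whole periods gives
$$\big|\varepsilon^{-1}\operatorname{meas}(\Omega_j(c)\cap[a,t])-c_j\theta_j(t)\big|\le1/n.\tag{9}$$

Let $R=1+e^{\|\ell\|_1}\sum_j|v_j|$. We take $n$ so large that $\mathcal T(R\varepsilon)$ lies in the tubes of (A2) for $\eta_*,u_1,\dots,u_N$. For any curve $\xi$ we write
$$x=(\xi-\xi_*)/\varepsilon.$$

*Lemma 6.3:* There are positive numbers $\omega=\omega_n\to0$ such that the following holds for large $n$. Let $(c,d)\in W$, and let $\xi:[a,b]\to X$ be continuous, with $\xi(a)=x_a$ and
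$$\xi(t)=x_a+\int_a^tf^{\eta_c}(\xi(s),s)\,ds\quad\text{whenever }|x|<R\text{ on }[a,t].\tag{10}$$
Then $|x|<R$ on $[a,b]$, and some $(\tilde L_0,\tilde L)\in\mathcal L$ satisfies
$$\Big|x(t)-\int_a^t\tilde Lx-V_c(t)\Big|\le\omega^2\quad\text{for all }t,\tag{11}$$
$$\frac1\varepsilon\int_a^b\big(f_0^{\eta_c}(\xi,t)-f_0^{\eta_*}(\xi_*,t)\big)\,dt\le\int_a^b\tilde L_0x+\sum_jc_jv_j^0+\omega^2.\tag{12}$$

*Proof.* Let $T$ be the first time at which $|x|=R$, or $T=b$ if there is none. By continuity, the equation in (10) holds on $[a,T]$. On this interval,
$$\mathbf f^{\eta_c}(\xi,t)-\mathbf f^{\eta_*}(\xi_*,t)=\big[\mathbf f^{\eta_*}(\xi,t)-\mathbf f^{\eta_*}(\xi_*,t)\big]+\sum_j1_{\Omega_j(c)}(t)\big[\mathbf f^{u_j}(\xi,t)-\mathbf f^{\eta_*}(\xi,t)\big].$$

For the first bracket, measurable selection gives $(\tilde L_0,\tilde L)\in\mathcal L$ satisfying (2) a.e. on $[a,T]$, with $\zeta=\varepsilon x(t)$ and $\delta=R\varepsilon$.

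For $t\le T$ in the $j$-th window we have $|\xi(t)-\xi_*(\tau_j)|\le\beta$, where
$$\beta=R\varepsilon+\max_{|s-s'|\le\varepsilon}|\xi_*(s)-\xi_*(s')|\to0.$$
So the $j$-th bracket in the sum differs from $(v_j^0,v_j)$ by at most $\psi_j(\beta,t-\tau_j)$, where $\psi_j$ is the sum of the two functions supplied by Definition 4.2. Define $\omega>0$ by
$$\omega^2=\frac1n+R\int_a^b\kappa^{R\varepsilon}+\sum_j\Big(\frac1\varepsilon\int_0^\varepsilon\psi_j(\beta,s)\,ds+\frac{|v_j^0|+|v_j|}{n}\Big).$$
This tends to $0$ and does not depend on $c$ or $\xi$.

Integrating the $X$-component of the decomposition and using (9), we get (11) for $t\le T$. Gronwall's inequality then gives
$$|x|\le e^{\|\ell\|_1}\Big(\sum_j|v_j|+\omega^2\Big)<R\quad\text{on }[a,T]$$
for large $n$. Hence $T=b$. Integrating the scalar component gives (12). ■

**The fixed point.** We first prepare the terminal data. Let $C_p=AD$ and $F$ be as in §II, and choose $\hat z_l\in D$ with $A\hat z_l=z_l$. For large $n$, the function
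$$\sigma(d)=\varepsilon^{-1}\Big(F\Big(\varepsilon\sum_ld_l\hat z_l\Big)-x_b\Big)$$
is continuous on $W$, and
$$x_b+\varepsilon\sigma(d)\in S,\qquad\sigma(d)\to\sum_ld_lz_l\ \text{ uniformly as }n\to\infty.\tag{13}$$

Apply Definition 3.2 to $\varphi$ and $h$, with the $r$-neighborhoods of $\Lambda^\varphi$ and $\Lambda^h$. We get CCA maps $G^\varphi$ and $G^h$ on a closed ball $Q$ about $x_b$, independent of $n$. Put $G(\cdot)=G^\varphi(\cdot)\times G^h(\cdot)$, and let $\operatorname{pr}_Q$ be the nearest point projection onto $Q$.

Next we parametrize curves so that the speed bounds of (A2) hold automatically. Let $k_c$ equal $k_{u_j}$ on $\Omega_j(c)$ and $k_{\eta_*}$ elsewhere. Let $\mathcal A$ be the closed unit ball of $L^\infty([a,b],X)$ with the weak\* topology. The set
$$Z=W\times\mathcal A\times\mathcal L$$
is nonempty, convex, compact and metrizable. To $(w,\alpha,\mathbf L)\in Z$ and $B\in\mathcal B_r$ we attach
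$$\xi(t)=x_a+\int_a^tk_c\alpha,\qquad e=Ew-\big(\sigma(d)-x(b),\ L^hx(b)\big).\tag{14}$$
The map $c\mapsto k_c$ is continuous into $L^1$. Hence $\xi$, in the uniform norm, and $e$ depend continuously on $(w,\alpha,\mathbf L,B)$.

Let $\Phi(w,\alpha,\mathbf L;B)$ be the set of all $(w',\alpha',\mathbf L')\in Z$ such that:

**(a)** $w'$ solves (7) for the data $\mathbf L$, $B$, $\hat e$, where $\hat e$ is the point nearest to $e$ in the closed ball of radius $r$ about $0$;

**(b)** $\displaystyle\int_a^tk_c\alpha'=\int_a^tf^{\eta_c}(\xi(s),s)\,ds$ whenever $|x|<R$ on $[a,t]$;

**(c)** $\mathbf L'=(L_0',L')$ minimizes over $\mathcal L$ the function
$$\max_{a\le t\le b}\Big|x(t)-\int_a^tL'x-V_c(t)\Big|-\omega\int_a^bL_0'x.$$

Condition (c) fits a linearization to the curve. Its second term favors linearizations that predict a high cost, which is why no semicontinuity of $f_0$ will be needed.

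*Lemma 6.4:* For each large $n$ there are $(w,\alpha,\mathbf L)\in Z$ and $B\in G(\operatorname{pr}_Q\xi(b))$ such that $(w,\alpha,\mathbf L)\in\Phi(w,\alpha,\mathbf L;B)$.

*Proof.* We check that $\Phi$ has nonempty convex values and a closed graph. For (a), this follows from Lemma 6.2, since the conditions in (7) are linear in the unknown and jointly continuous. For (c), we are minimizing over a fixed compact convex set a jointly continuous function that is convex in $\mathbf L'$.

Condition (b) is affine in $\alpha'$. One solution equals $f^{\eta_c}(\xi(t),t)/k_c(t)$, with $0/0=0$, until $|x|$ first reaches $R$, and equals $0$ afterwards.

To see that (b) is closed, take a convergent sequence satisfying it. Fix $t$ such that the limit curve has $|x|<R$ on $[a,t]$. The approximating curves eventually have the same property, so they satisfy the equality in (b) at $t$. Its left sides converge to the required limit.

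For the right sides, cut $[a,t]$ at the endpoints of the intervals that make up the sets $\Omega_j(c)$. Allowing degenerate pieces, we get a fixed number of pieces whose endpoints are continuous in $c$. Each piece carries one control $\eta\in\{\eta_*,u_1,\dots,u_N\}$, independent of $c$, and on it $|\dot\xi|\le k_\eta$ a.e. by (14). Definition 4.1 gives convergence of the integral over each piece. Thus (b) is closed.

Finally, let $G_p:Q\to\mathcal B_r$ be the pairs of continuous approximations of $G^\varphi$ and $G^h$ from Definition 3.1. For each $p$, the Kakutani–Fan–Glicksberg theorem gives a fixed point of
$$(w,\alpha,\mathbf L)\mapsto\Phi\big(w,\alpha,\mathbf L;G_p(\operatorname{pr}_Q\xi(b))\big).$$
Along a subsequence, these fixed points and the corresponding values of $G_p$ converge in $Z\times\mathcal B_r$. The limit has the required properties, by the closedness of the graph of $\Phi$ and the observation after Definition 3.1. ■

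**The contradiction.** For each large $n$, take the point given by Lemma 6.4. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$.

By (b), the curve $\xi$ satisfies (10). Lemma 6.3 shows that $|x|<R$, so $\xi$ is a trajectory of $\eta_c$ on all of $[a,b]$. For large $n$ we have $\xi(b)\in Q$, and therefore $B\in G(\xi(b))$.

Let $\Delta=\max_t|x(t)-\int_a^tLx-V_c(t)|$. Comparing $\mathbf L$ with $(\tilde L_0,\tilde L)$ in (c), and using (11), we get
$$\Delta-\omega\int_a^bL_0x\le\omega^2-\omega\int_a^b\tilde L_0x.$$
Since $|x|<R$ and $\Delta\ge0$, it follows that
$$\Delta\le\omega^2+2\omega R\|\ell\|_1,\qquad\int_a^b\tilde L_0x\le\int_a^bL_0x+\omega.\tag{15}$$

By Gronwall's inequality, $x(t)$ is within $e^{\|\ell\|_1}\Delta$ of $\int_a^tM_L(t,s)\dot V_c(s)\,ds$. The functions $M_L$ are equicontinuous, so
$$x(t)=\sum_jc_j\theta_j(t)M_L(t,\tau_j)v_j+o(1).\tag{16}$$
Thus $x-y$ is uniformly bounded, and is $o(1)$ outside the windows. The total length of the windows tends to $0$, so
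$$x(b)=y(b)+o(1),\qquad\int_a^bL_0x=\int_a^bL_0y+o(1).\tag{17}$$

*The terminal constraints hold.* By (13), (14) and (17), $e=o(1)$. Hence $\hat e=e$ for large $n$, and (a) gives $Ew=e$. By (14), this says that $x(b)=\sigma(d)$ and $L^hx(b)=0$. Therefore $\xi(b)\in S$ and $h(\xi(b))=\varepsilon L^hx(b)=0$.

*The cost is lower.* The cost $J(\xi,\eta_c)$ is well defined, by (A2) and because $L^\varphi\in G^\varphi(\xi(b))$. By Definition 3.2, (12), (15), (17) and (a),
$$\frac{J(\xi,\eta_c)-J(\xi_*,\eta_*)}{\varepsilon}\le L^\varphi x(b)+\int_a^bL_0x+\sum_jc_jv_j^0+o(1)=Pw+o(1)\le-r+o(1).$$

*The state constraints hold.* Suppose that they fail for infinitely many $n$. Along a subsequence there are a fixed index $i$ and times $t_n\to t$ with $g_i(\xi(t_n),t_n)>0$. Since $|\xi-\xi_*|<R\varepsilon$, we have $t\in K_i$.

For large $n$, $\theta_j(t_n)$ equals $1$ if $\tau_j<t$ and $0$ if $\tau_j>t$. For all $j$ with $\tau_j=t$ it takes one common value $\vartheta_n\in[0,1]$; if there is no such $j$, put $\vartheta_n=0$. By (16) and equicontinuity,
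$$x(t_n)=(1-\vartheta_n)y^-(t)+\vartheta_ny^+(t)+o(1).$$
The last inequalities of (7) now give
$$\max_{\gamma\in\Lambda^{g_i}(t)}\gamma x(t_n)\le-r+o(1).$$
This contradicts (3), applied with $\zeta_n=\varepsilon_nx(t_n)$ and $\delta_n=R\varepsilon_n$.

For large $n$, then, $(\xi,\eta_c)$ is feasible and costs less than $(\xi_*,\eta_*)$, contrary to (A1). Hence all tests are nonpositive at some multiplier, and Lemma 6.1 proves Theorem 5.1. ■
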